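# A Stability Barrier for Cross-validation Confidence Intervals in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that the loss stability condition behind cross-validation confidence intervals conflicts with consistent classification. The condition requires the sample size times the loss stability to vanish. For the 0-1 loss and any universally consistent classifier, we prove that this product has limit superior at least $4\rho$ at a generic smooth distribution, where $\rho$ is the density of the log-odds at zero. The histogram rule attains this bound, so the constant is optimal. With small cells, its leave-one-out error has asymptotic variance $\sigma^2+\rho$, while the standard variance estimators converge to $\sigma^2$. In a one-dimensional logistic model, the nominal 95% interval then has limiting coverage below 87% for every slope. Any diverging number of folds allows the same failure. Finally, on average over the intercept, no consistent monotone classifier has excess variance larger than $\rho$.

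## 1 Introduction

Cross-validation (CV) is the usual way to report the accuracy of a classifier, and the report is most useful when it comes with a confidence interval. Bayle, Bayle, Janson and Mackey [2] proved that a simple normal interval is asymptotically exact for the $k$-fold test error, for any number of folds $k$. Their main requirement is that the loss stability of the learning algorithm be $o(\sigma_n^2/n)$, where $n$ is the sample size and $\sigma_n^2$ is the variance of the averaged loss. Strongly convex risk minimization with a Lipschitz loss meets this requirement with room to spare. Nearest neighbor, tree and ensemble methods are also listed in [2] as covered.

For classification error, however, the requirement conflicts with learning. When the distribution moves, a consistent classifier must move its decision boundary, and a binary prediction can move only by flipping. Each flip counts in full toward the loss stability. It is therefore natural to ask how stable a consistent classifier can be, and whether the interval survives at that level of stability.

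**Our contributions** Both questions are answered by one number, the density $\rho$ of the log-odds at zero. In Sec. 2 we prove that the loss stability of a consistent classifier is generically not $o(1/n)$, and that the sharp bound for universally consistent classifiers is $4\rho/n$. For shift-equivariant classifiers we give a bound at one explicit distribution and every sample size. We also show that the alternative condition of [2] is limited to $k=o(\sqrt n)$. In Sec. 3 we bound the excess variance of CV by $\rho$ for all consistent monotone classifiers, on average over the intercept. The histogram rule attains both $4\rho$ and $\rho$, and we find its limit law. In Sec. 4 we deduce that consistency guarantees correct coverage only when $k$ is bounded.

**Related work** Loss stability is due to Kumar et al. [12], and Austern and Zhou [1] prove a central limit theorem (CLT) under stronger conditions. The condition of [2] is known to fail for certain comparisons of Lasso fits [3] and for ridge regression in proportional dimension [16]. The worst-case variance of CV is studied in [8, 14, 15], and Fava [9] gives a CLT that allows stability of order $1/n$. Ties have long been known to harm leave-one-out estimates [7, 11]. Lower bounds involving other stability notions or constraints appear in [4, 6, 18]. Sec. 3.3 compares our results with these works. Our main tools are classical: the Margulis–Russo differentiation formula [13, 17], the Baire category theorem, and the covariance identity of [12].

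**Notation** Let $\phi(u)=1/(1+e^{-u})$, and let $\Phi$ and $z_p$ be the standard normal distribution function and $p$-quantile. We write $\mathbb E_i$ and $\mathrm{Var}_{Z_i}$ for expectation and variance over $Z_i$ alone. A property is *generic* if it holds outside a meager set, that is, outside a countable union of nowhere dense sets. In our parameter spaces a generic property holds on a dense set.

## 2 A Lower Bound on Loss Stability

Let $Z_i=(X_i,Y_i)$, $i\ge0$, be i.i.d., with $X_i\sim\mu$, $Y_i\in\{0,1\}$ and
$$\eta(x)=\mathbb P(Y_i=1\mid X_i=x)=\phi(\lambda(x))$$
for a real-valued *log-odds* function $\lambda$. The Bayes rule $f^*=\mathbb 1[\lambda>0]$ has loss $h^*(x,y)=\mathbb 1[y\ne f^*(x)]$, risk $L^*$ and loss variance $\sigma^2=L^*(1-L^*)$. The *boundary density* is
$$\rho=\limsup_{\varepsilon\downarrow0}\frac{\mu(|\lambda|<\varepsilon)}{2\varepsilon}.$$
It is positive in the ordinary situation where $\eta$ crosses $1/2$ with finite slope in a region of positive density.

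A *classifier* is a sequence of measurable rules $\hat f(x;Z_{1:m})\in\{0,1\}$, $m\geq1$, which may depend on the order of the training points. Its loss is $h(Z_0,Z_{1:m})=\mathbb 1[Y_0\ne\hat f(X_0;Z_{1:m})]$. It is *consistent* if $\mathbb E h\to L^*$, or equivalently if
$$e_m=\mathbb P\big(\hat f(X_0;Z_{1:m})\neq f^*(X_0),\ \lambda(X_0)\ne0\big)\to0.$$

Take $k\geq2$ folds $B_j'$ of size $n/k$, with complementary training sets $B_j$ of size $m=n(1-1/k)$. The CV error and the $k$-fold test error are
$$\hat R_n=\frac1n\sum_{j=1}^k\sum_{i\in B_j'}h(Z_i,Z_{B_j}),\qquad R_n=\frac1k\sum_{j=1}^k\mathbb E[h(Z_0,Z_{B_j})\mid Z_{B_j}].$$
Let $Z_{1:m}^{\setminus i}$ be the sample with $Z_i$ replaced by an independent copy. The *loss stability* is
$$\gamma_m=\frac1m\sum_{i=1}^m\mathbb E\,\mathrm{Var}_{Z_0}\big(h(Z_0,Z_{1:m})-h(Z_0,Z_{1:m}^{\setminus i})\big).$$
Here $\sigma_n^2=\mathrm{Var}(\mathbb E[h\mid Z_0])\le1/4$. So the linearity theorem [2, Thm. 2] and both variance estimation theorems [2, Thms. 4 and 5] require
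$$m\gamma_m\to0.\tag{2.1}$$

### 2.1 Stability limits sensitivity to the distribution

Define the mean prediction and the total influence at $x$ by
$$p(x)=\mathbb E\hat f(x;Z_{1:m}),\qquad I(x)=\sum_{i=1}^m\mathbb P\big(\hat f(x;Z_{1:m})\ne\hat f(x;Z_{1:m}^{\setminus i})\big).$$

**Lemma 1 (Influence bounds).** *Every classifier satisfies*
$$\int4\eta(1-\eta)I\,d\mu\le m\gamma_m\le\int I\,d\mu.\tag{2.2}$$
*Suppose the data distribution $P_t$ has a positive density that is continuously differentiable in $t$, with score $s_t$ satisfying $|s_t|\le b$ and $P_t(s_t\ne0)\le\nu\le1$. Then*
$$\partial_tp_t(x)=\sum_{i=1}^m\mathbb E_t\big[s_t(Z_i)\hat f(x;Z_{1:m})\big],\qquad|\partial_tp_t(x)|\le\frac b{2-\nu}\,I_t(x).\tag{2.3}$$

The proof is in App. A. The last bound has no factor growing with $m$, because the predictions are binary.

### 2.2 From consistency to instability

Our first result lets the classifier know everything except an intercept. Let $P_\theta$ have covariate law $\mu$ and log-odds $\lambda+\theta$.

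**Theorem 1 (Instability from an unknown intercept).** *For every classifier and all $m$, $\theta_0$ and $\varepsilon>0$,*
$$\int_{\theta_0-\varepsilon}^{\theta_0+\varepsilon}m\gamma_m(\theta)\,d\theta\ \ge\ \frac{\mu(|\lambda+\theta_0|<\varepsilon)-e_m(\theta_0-\varepsilon)-e_m(\theta_0+\varepsilon)}{\cosh^2\varepsilon}.\tag{2.4}$$
*If the classifier is consistent on an open interval $\Theta$, then $\limsup_m m\gamma_m(\theta)\ge\rho(\theta)$ for generic $\theta\in\Theta$.*

Thus (2.1) fails on a dense set of fixed distributions even in a well-specified logistic model. For nonparametric classifiers we obtain the exact constant.

**Theorem 2 (Sharp stability barrier).** *Let $\mu$ be atomless on $[0,1]^d$, and let the classifier be consistent for every $\lambda\in C^\infty([0,1]^d)$. Then for every such $\lambda$ and every $C^\infty$ neighborhood $\mathcal N$ of it,*
$$\liminf_{m}\ \sup_{\lambda'\in\mathcal N}m\gamma_m(\lambda')\ge4\rho(\lambda).$$
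*Moreover, $\limsup_m m\gamma_m(\lambda)\ge4\rho(\lambda)$ for generic $\lambda$. For uniform $\mu$ and any $d$, the constant $4$ cannot be increased in either statement.*

Both theorems are proved in App. B. For a randomized classifier, the proofs apply unchanged when $\gamma_m$ and $e_m$ are averaged over the seed.

**Remark 1.** "Generic" cannot be replaced by "almost every" in Thm. 1. For $2^j\le m<2^{j+1}$, estimate $\theta$ from the mean label, round it to the grid $\mathbb Z/j$, and plug it into the Bayes rule. By the Borel–Cantelli lemma, almost every $\theta$ is eventually at least $2^{-j/4}$ from all rounding thresholds. Hoeffding's inequality then gives $m\gamma_m(\theta)\to0$. So instability can be concentrated on a small set of parameters, although (2.4) bounds its integral from below.

### 2.3 Instability at a given distribution

Common classifiers cannot hide their instability in this way. Call a classifier *shift-equivariant* if its prediction is unchanged when the same constant is added to the first feature of the test point and of all training points. This covers nearest neighbors, standard trees and forests, and any algorithm run on features centered at their training means.

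**Proposition 1 (Instability of equivariant classifiers).** *Let $Y$ be a fair coin. Let the first feature be $\Delta(Y-\frac12)$ plus standard logistic noise, with $\Delta>0$, and let any other features be independent of $Y$ and this noise. Then every shift-equivariant classifier satisfies, for every $m$,*
$$m\gamma_m\ge\frac{|1-2\,\mathbb Eh(Z_0,Z_{1:m})|}{\sinh\Delta}.$$

The proof is in App. C. On this distribution, an equivariant classifier satisfying (2.1) is asymptotically no better than guessing.

### 2.4 The conditional variance condition

A second route to asymptotic linearity is [2, Thm. 3]. Each of its conditions implies that, for some nonrandom functions $\bar h_n$,
$$\frac{k\,\mathrm{Var}_{Z_0}\big(h(Z_0,Z_{1:m})-\bar h_n(Z_0)\big)}{\mathrm{Var}(\bar h_n(Z_0))}\to0\quad\text{in probability}.\tag{2.5}$$

**Proposition 2 (Limit on the number of folds).** *Let the classifier be consistent for $P_\theta$ on an open interval $\Theta$, and suppose $\limsup k/\sqrt n>0$. Then the set of $\theta\in\Theta$ at which $\rho(\theta)>0$ and (2.5) holds for some $\bar h_n$ is meager.*

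The proof is in App. D. So where $\rho>0$, both sufficient conditions of [2] generically fail for leave-one-out CV, whichever consistent classifier is used.

## 3 The Variance of Cross-validation at the Barrier

The failure of a sufficient condition need not invalidate the interval. We now determine how much variance the instability can add.

### 3.1 An upper bound from monotonicity

**Definition 1 (Monotone classifier).** A classifier is *monotone* if replacing a training point labeled $0$ by any point labeled $1$ never changes a prediction from $1$ to $0$.

Examples are nearest neighbor rules, rules with a nonnegative kernel, and histogram rules, all with nonrandom tuning parameters. Majority votes of monotone rules over fixed subsamples are also monotone.

**Theorem 3 (Excess variance of monotone classifiers).** *Suppose $\lambda$ is bounded and $\lambda(X)$ has a density. Let the classifier be monotone and consistent for $P_\theta$ on $[\theta_1,\theta_2]$. Then $\sup_m\int_{\theta_1}^{\theta_2}m\gamma_m(\theta)\,d\theta<\infty$, and for any sequence of fold numbers,*
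$$\limsup_n\int_{\theta_1}^{\theta_2}n\,\mathbb E_\theta(\hat R_n-R_n)^2\,d\theta\le\int_{\theta_1}^{\theta_2}\big(\sigma^2(\theta)+\rho(\theta)\big)\,d\theta.$$

The proof is in App. E. It assumes neither stability nor a rate of convergence.

### 3.2 The histogram rule attains both bounds

Partition the covariate space into $M=M_m$ cells of $\mu$-mass $1/M$, and let $K=m/M$. The *histogram rule* predicts $1$ in a cell exactly when the cell contains more training labels $1$ than $0$.

**Theorem 4 (Limit law for the histogram rule).** *Suppose $\lambda(X)$ has a density near $0$ that is continuous at $0$, with value $\rho>0$. Suppose $M,K\to\infty$ and the largest oscillation of $\eta$ within a cell is $o(K^{-1/2})$. Then the histogram rule is consistent and*
$$m\gamma_m\to4\rho.$$
*If also $k/K\to\infty$, then $n\,\mathbb E(\hat R_n-R_n)^2\to\sigma^2+\rho$. If moreover $K/(2\sqrt n)\to w\in[0,\infty]$, then*
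$$\sqrt n(\hat R_n-R_n)\ \overset d\to\ \begin{cases}\mathcal N(0,\sigma^2+\rho),&w=0,\\ \mathcal N(0,\sigma^2)+w\big(\mathrm{Poisson}(\rho/w^2)-\rho/w^2\big),&0<w<\infty,\\ \mathcal N(0,\sigma^2),&w=\infty,\end{cases}$$
*with independent summands in the middle case.*

The proof is in App. F, and the mechanism is easy to describe. About $4\rho n/K^2$ cells are tied, or won by label $1$ by a single vote. In such a cell every point is misclassified when left out, which adds about $K/2$ errors. The resulting variance, $(K/2)^2\cdot4\rho n/K^2=\rho n$, does not depend on $K$.

For a concrete setting, let $\mu$ be uniform on $[0,1]^d$. Let $\mathcal G$ be the open set of smooth $\lambda$ with $\partial_1\lambda>0$ that are negative on $\{x_1=0\}$ and positive on $\{x_1=1\}$. For $\lambda\in\mathcal G$, the implicit function theorem gives $\lambda(X)$ a positive continuous density near $0$. Equal cubic cells satisfy the remaining assumptions whenever
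$$K\to\infty,\qquad K=o\big(m^{2/(d+2)}\big),\tag{3.1}$$
and the resulting rule is universally consistent [7, Ch. 6]. This proves the optimality claim in Thm. 2. By Fatou's lemma, leave-one-out CV of this rule also attains equality in Thm. 3 whenever $\lambda+\theta\in\mathcal G$ throughout $[\theta_1,\theta_2]$.

### 3.3 Comparison with prior work

The closest negative result is that of Bayle, Janson and Mackey [3]. It concerns comparisons of two Lasso or soft-thresholding fits, where $\sigma_n^2\to0$ and each fit is stable on its own. Pintelas [16] finds exact variance inflation for regression methods whose dimension grows with $n$. Thms. 1 and 2 concern the assessment of a single algorithm, with fixed dimension, fixed distribution and nonvanishing variance. They apply to all consistent classifiers.

The lower bounds of [7, Ch. 24] and [14, 15] are worst-case statements. The majority example of [14] uses fair-coin labels, for which $\rho=\infty$. For unrestricted learners, the variance can be of order $k$ times the naive value [8, 14, 16]. Thm. 4 shows that ties still matter at first order when the Bayes rule is unique and $\eta$ is smooth. Thm. 3 replaces the factor of order $k$ by a sharp additive term for consistent monotone classifiers, on average over the intercept. The CLT of Fava [9] assumes a locality condition and leaves the cross-fold correlation as a parameter, whereas we compute the excess variance and also find non-normal limits.

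Sun, Qiao and Cheng [18] give minimax bounds on the disagreement between fits to independent samples. That quantity vanishes for consistent rules when the Bayes rule is unique, so it does not contradict (2.1). Dagan and Feldman [6] study worst-case prediction stability, and Chakraborty, Luo and Barber [4] bound minimax estimation risk under stability constraints. Our bounds concern average-case stability near a given distribution and have an exact constant.

## 4 Confidence Intervals for $k$-fold Test Error

The interval of [2] is $C_\alpha=\hat R_n\pm z_{1-\alpha/2}\,\hat\sigma_n/\sqrt n$. Here $\hat\sigma_n^2$ is either the empirical variance of the $n$ held-out losses or, for $k<n$, the average within-fold sample variance.

**Corollary 1 (Consistency suffices only for bounded $k$).**

*(a) If $k$ is bounded and $\mu(\lambda=0)=0$, then $\mathbb P(R_n\in C_\alpha)\to1-\alpha$ for every consistent classifier.*

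*(b) If $k\to\infty$, however slowly, there is a universally consistent histogram rule such that, for uniform $\mu$ and every $\lambda\in\mathcal G$,*
$$\mathbb P(R_n\in C_\alpha)\to2\Phi\Big(z_{1-\alpha/2}\,\frac{\sigma}{\sqrt{\sigma^2+\rho}}\Big)-1<1-\alpha.\tag{4.1}$$

The CLT behind part (a) is due to [2], and the remaining steps are in App. G.

As an illustration, take $d=1$ and $\lambda(x)=\beta(2x-1)$ with $\beta>0$. Then $\rho=1/(2\beta)$ and $L^*=\beta^{-1}\log\frac2{1+e^{-\beta}}$. The table evaluates (4.1), which applies, for example, to leave-one-out CV with $K\sim m^{1/3}$.

| $\beta$ | $L^*$ | $\sigma^2$ | $\rho$ | Limiting coverage of the 95% interval |
|---|---|---|---|---|
| 0.5 | 0.438 | 0.246 | 1 | 62% |
| 1 | 0.380 | 0.236 | 0.5 | 73% |
| 2 | 0.283 | 0.203 | 0.25 | 81% |
| 4 | 0.169 | 0.140 | 0.125 | 85% |

Since $\rho/\sigma^2\ge1/(2\log2)$, the coverage is below 87% for every $\beta$. It tends to zero as $\beta\downarrow0$.

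If instead $\lambda(x)=\tanh(\beta(2x-1))$, then $\lim n\gamma_m/\sigma_n^2=4\rho/\sigma^2$ takes every positive value as $\beta$ varies. So the condition $\gamma_m=o(\sigma_n^2/n)$ cannot be relaxed to $\gamma_m\le c\,\sigma_n^2/n$ for any $c>0$, even for universally consistent monotone classifiers.

## 5 Conclusion and Future Work

For classification error, the loss stability condition generically fails, and its rate cannot be relaxed. A theory for many folds must therefore use more than the size of the loss stability. Two questions remain open. We do not know the best constant in Thm. 1. Also, Thm. 3 controls only an averaged variance, and it would be useful to have intervals valid for all consistent monotone classifiers. By Thm. 4, such intervals must allow for non-normal limits.

## Broader Impact

These results identify a setting in which reported error bars for classifier accuracy are too narrow. They also support a bounded number of folds when the classifier is believed to be consistent.

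## A Proof of Lemma 1: Influence bounds

Throughout the appendices, $\tau_i=2Y_i-1$ and $\delta=2\eta-1=\tanh(\lambda/2)$. Note that $4\eta(1-\eta)=\cosh^{-2}(\lambda/2)$.

The loss of a rule $f$ at $Z_0$ is $Y_0-\tau_0f(X_0)$. The losses of two rules $f,f'$ therefore differ by $\tau_0(f'-f)(X_0)$. The variance of this difference lies between its mean conditional variance given $X_0$ and its second moment:
$$\int4\eta(1-\eta)\mathbb 1[f\ne f']\,d\mu\le\mathrm{Var}_{Z_0}\big(\tau_0(f'-f)(X_0)\big)\le\mu(f\ne f').\tag{A.1}$$
Taking expectations and summing over the replaced index gives (2.2).

Since the score is bounded, we may differentiate the product density under the integral. This gives the identity in (2.3), and also $\mathbb E_ts_t=0$.

Fix $x$ and all training points except $Z_i$. Let $F$ be the set of values of $Z_i$ for which the prediction is $1$, and let $u=\min\{P_t(F),1-P_t(F)\}$. Since $s_t$ has mean zero,
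$$|\mathbb E_t[s_t\mathbb 1_F]|\le\min\{bu,\tfrac12\mathbb E_t|s_t|\}\le b\min\{u,\nu/2\}\le\frac{b\,u(1-u)}{1-\nu/2}.$$
The last step is immediate for $u\le\nu/2$. Otherwise it follows because $u(1-u)$ increases on $[0,\frac12]$. Resampling $Z_i$ changes the prediction with conditional probability $2u(1-u)$. Averaging and summing over $i$ proves the inequality in (2.3). ∎

## B Proofs of Thms. 1 and 2: The stability barrier

We use a standard category argument to pass from local to pointwise bounds.

**Lemma 2 (From local to generic bounds).** *Let $g_m$ be continuous real functions on a metric space, and let $r$ be any $[0,\infty]$-valued function. Suppose $\limsup_m\sup_{\mathcal N}g_m\ge r(v)$ for every point $v$ and every neighborhood $\mathcal N$ of $v$. Then $\limsup_mg_m\ge r$ outside a meager set.*

**Proof** The sets $F_{c,l}=\{g_m\le c\text{ for all }m\ge l\}$, with $c\in\mathbb Q$ and $l\in\mathbb N$, are closed. If $\limsup_mg_m(v)<c<r(v)$, then $v$ lies in some $F_{c,l}$. By hypothesis it is not an interior point of that set. Boundaries of closed sets are nowhere dense. ∎

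The lemma applies to $g_m=m\gamma_m$. Indeed, $\gamma_m$ is the expectation of a bounded function of $m+3$ i.i.d. points, so it is continuous in total variation.

**Proof of Thm. 1** The score is $y-\eta_\theta(x)$, so (2.3) with $b=\nu=1$ gives $I_\theta\ge\partial_\theta p_\theta$. Let $E=\{|\lambda+\theta_0|<\varepsilon\}$. For $|\theta-\theta_0|\le\varepsilon$, the weight in (2.2) is at least $\cosh^{-2}\varepsilon$ on $E$. Hence
$$\int_{\theta_0-\varepsilon}^{\theta_0+\varepsilon}m\gamma_m(\theta)\,d\theta\ge\cosh^{-2}\varepsilon\int_E(p_{\theta_0+\varepsilon}-p_{\theta_0-\varepsilon})\,d\mu.$$
On $E$, the log-odds are positive at $\theta_0+\varepsilon$ and negative at $\theta_0-\varepsilon$. This proves (2.4). Dividing by $2\varepsilon$, and letting first $m\to\infty$ and then $\varepsilon\downarrow0$, verifies the hypothesis of Lemma 2 with $r=\rho$. ∎

**Proof of Thm. 2**

*Local perturbations.* Fix $\zeta\in(0,1)$. Choose a smooth $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to $1$ on a set of volume at least $1-\zeta$. Choose $\ell>0$ so that on every cube of side $\ell$, both the $\mu$-mass and the oscillation of $\lambda$ are at most $\zeta$. This is possible by compactness, since $\mu$ is atomless.

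Fix $\varepsilon<\zeta$ and let $E=\{|\lambda|<\varepsilon\}$. Tile $\mathbb R^d$ with cubes $c$ of side $\ell$. Let $\psi_c$ be the rescaled copy of $\psi$ on $c$, and put $E_c=E\cap\{\psi_c=1\}$. Averaging over translations of the tiling shows that some translation satisfies
$$\sum_c\mu(E_c)\ge(1-\zeta)\mu(E).$$
Set $\lambda_t=\lambda+\sum_ct_c\psi_c$, with the $t_c$ independent and uniform on $[-\varepsilon,\varepsilon]$. For small $\varepsilon$, every $\lambda_t$ lies in $\mathcal N$, whichever translation was chosen.

*The contribution of one cube.* If $E_c\neq\emptyset$, then $|\lambda_t|\le3\zeta$ on $c$. The score for $t_c$ is $\psi_c(x)(y-\eta_t(x))$, so (2.3) holds with $b=\phi(3\zeta)$ and $\nu=\zeta$. The weight in (2.2) is at least $\cosh^{-2}\varepsilon$ on $E_c$. Averaged over $t_c$, the contribution of $E_c$ to the left side of (2.2) is therefore at least
$$\frac{2-\zeta}{\phi(3\zeta)\cosh^2\varepsilon}\cdot\frac1{2\varepsilon}\int_{E_c}\big(p_{t_c=\varepsilon}-p_{t_c=-\varepsilon}\big)\,d\mu.$$
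By consistency, the integral tends to $\mu(E_c)$ for every value of the other coordinates of $t$.

*Summing over cubes.* Bounded convergence now gives
$$\liminf_m\sup_{\mathcal N}m\gamma_m\ge\frac{(2-\zeta)(1-\zeta)}{\phi(3\zeta)\cosh^2\varepsilon}\cdot\frac{\mu(|\lambda|<\varepsilon)}{2\varepsilon}.$$
Take the limit superior as $\varepsilon\downarrow0$, and then let $\zeta\downarrow0$, to obtain $4\rho(\lambda)$. Lemma 2 gives the generic statement. Optimality follows from Thm. 4, as shown in Sec. 3.2. ∎

## C Proof of Prop. 1: Instability of equivariant classifiers

Fix the other features of the test point, and write $p(u)$ as a function of its first feature. Shift the first feature of the training distribution by $t$. By equivariance, $p_t(u)=p(u-t)$. The score is bounded by $1$, so (2.3) gives $|p'|\le I$.

The class densities are $g_0(u)=\phi'(u+a)$ and $g_1(u)=\phi'(u-a)$, where $a=\Delta/2$. Conditionally on the other test features, integration by parts gives
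$$1-2\mathbb Eh=\int p\,(g_1-g_0)\,du=\int p'(u)\big(\phi(u+a)-\phi(u-a)\big)\,du.$$
Since $1/\phi'(u)=2+2\cosh u$, the weight $4\eta(1-\eta)$ times the density of the first feature is
$$v(u)=\frac{2g_0g_1}{g_0+g_1}=\frac1{2(1+\cosh u\cosh a)}.$$
Moreover,
$$\phi(u+a)-\phi(u-a)=\frac{\sinh a}{\cosh u+\cosh a}\le\sinh(2a)\,v(u).$$
Thus $|1-2\mathbb Eh|\le\sinh\Delta\int Iv\,du$. Average over the other features and apply (2.2). ∎

## D Proof of Prop. 2: Limit on the number of folds

Pass to a subsequence on which $k/\sqrt m$ is bounded away from zero. By taking a countable union, we may assume $\Theta$ is bounded. Define the pseudometric
$$D(f,f')=\mu\big(f\ne f',\ |\lambda|\le1+\sup\nolimits_\Theta|\theta|\big).$$

*A consequence of (2.5).* Let $V$ be the conditional variance in the numerator of (2.5). The triangle inequality gives $\mathrm{Var}(\bar h_n)^{1/2}\le\frac12+\sqrt V$. So (2.5) forces $\mathrm{Var}(\bar h_n)\le1$ eventually, and hence $\sqrt m\,V\to0$ in probability.

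Let $\hat f,\hat f'$ be fits to independent samples, with conditional variances $V,V'$. By (A.1), $D(\hat f,\hat f')\le C(V+V')$ for a constant $C$. Hence (2.5) implies, for every $r>0$,
$$g_m(\theta):=\mathbb P_\theta\big(D(\hat f,\hat f')>r/\sqrt m\big)\to0.$$

*A local lower bound.* Suppose $\rho(\theta_0)>2r$, and suppose that $g_m<0.1$ on some neighborhood of $\theta_0$ for all large $m$. Choose $\varepsilon<1$ such that $[\theta_0-\varepsilon,\theta_0+\varepsilon]$ lies in this neighborhood and $E=\{|\lambda+\theta_0|<\varepsilon\}$ has $\mu(E)>4r\varepsilon$.

By Fubini's theorem, for each $\theta$ in this interval there is a nonrandom rule $f_\theta$ with
$$\mathbb P_\theta\big(D(\hat f,f_\theta)\le r/\sqrt m\big)\ge0.9.$$
We have $\mathrm{KL}(P_\theta\|P_{\theta'})\le(\theta-\theta')^2/8$. If $|\theta-\theta'|\le m^{-1/2}$, Pinsker's inequality puts the two sample laws within total variation $1/4$. The events for $f_\theta$ and $f_{\theta'}$ then intersect, so $D(f_\theta,f_{\theta'})\le2r/\sqrt m$. Chaining $\lceil2\varepsilon\sqrt m\rceil$ such steps gives
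$$D(f_{\theta_0-\varepsilon},f_{\theta_0+\varepsilon})\le4r\varepsilon+o(1).$$
By consistency, these two rules converge in measure on $E$ to $0$ and $1$, respectively. This contradicts $\mu(E)>4r\varepsilon$.

Each $g_m$ is continuous. Lemma 2 therefore gives $\limsup_mg_m\ge0.1\cdot\mathbb 1[\rho>2r]$ outside a meager set. Take the union over rational $r>0$. ∎

## E Proof of Thm. 3: Excess variance of monotone classifiers

We first bound the variance at a single distribution with $\mu(\lambda=0)=0$. Let $\hat f_{(i)}$ be the rule fitted without the fold of $i$, and define
$$W_i=-\tau_i\big(\hat f_{(i)}(X_i)-f^*(X_i)\big),\qquad\xi_i=W_i-\mathbb E_iW_i,\qquad U=\sum_{i=1}^n\xi_i.$$
Thus $W_i$ is the held-out loss minus the Bayes loss, $\mathbb E|W_i|=\mathbb EW_i^2=e_m$, and
$$n(\hat R_n-R_n)=\sum_{i=1}^n\big(h^*(Z_i)-L^*\big)+U.\tag{E.1}$$
Since $\mathbb E_i\xi_i=0$, the variable $\xi_i$ is uncorrelated with $h^*(Z_j)$ for $j\ne i$. Hence
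$$\big|n\mathbb E(\hat R_n-R_n)^2-\sigma^2-n^{-1}\mathbb EU^2\big|\le2e_m.\tag{E.2}$$

*Pivotal points.* Fix a test point $x$ and all training points except $Z_j$. Set the *baseline* $b_j(x)$ to $1$ if the prediction is $1$ for $Z_j=(x',0)$ on a set of $x'$ of positive $\mu$-measure. Otherwise set it to $0$. Let $\pi_j(x)=\mathbb 1[\hat f(x)\ne b_j(x)]$, and call $Z_j$ *pivotal* for $x$ if $\pi_j(x)=1$. Monotonicity gives, almost surely,
$$\hat f(x)-b_j(x)=\tau_j\pi_j(x),\qquad\pi_j(x)=1\ \Rightarrow\ Y_j=1-b_j(x).\tag{E.3}$$
Define $a(x)=\sum_{j=1}^m\mathbb E\pi_j(x)$ and
$$A=\int a\,d\mu,\qquad A_\varepsilon=\int_{|\lambda|>\varepsilon}a\,d\mu,\qquad J=\sum_{j=1}^m\mathbb E\big[|Y_j-\eta(X_j)|\,\pi_j(X_0)\big].$$

**Lemma 3 (Variance from mutually pivotal pairs).** *For a monotone classifier and any $\varepsilon>0$,*
$$n^{-1}\mathbb EU^2\le e_m+e^\varepsilon J+2A_\varepsilon+2\sqrt{A(A_\varepsilon+\varepsilon^2A)}.$$

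**Proof** Each diagonal term $\mathbb E\xi_i^2$ is at most $e_m$. For $i\ne j$, the operators $1-\mathbb E_i$ and $1-\mathbb E_j$ are commuting orthogonal projections. So $\mathbb E\xi_i\xi_j$ is unchanged if we subtract from $W_i$ a variable not depending on $Z_j$, and vice versa. This is the covariance identity of [12]. In particular, pairs in the same fold contribute zero.

For $i,j$ in different folds, let $\pi_{ij}$ indicate that $Z_j$ is pivotal for $X_i$ in $\hat f_{(i)}$. Let $b_{ij}$ be the corresponding baseline, and put $D_{ij}=\tau_i\tau_j\pi_{ij}$. By (E.3),
$$\mathbb E\xi_i\xi_j=\mathbb E\big[(1-\mathbb E_i)D_{ij}\cdot(1-\mathbb E_j)D_{ji}\big]\le\mathbb E\pi_{ij}\pi_{ji}+\|\mathbb E_iD_{ij}\|_2\|D_{ji}\|_2+\|D_{ij}\|_2\|\mathbb E_jD_{ji}\|_2.$$

*The centering terms.* Summing over ordered pairs, $\sum\|D_{ij}\|_2^2=nA$. Since $\pi_{ij}$ does not depend on $Y_i$, we have $\mathbb E_iD_{ij}=\tau_j\mathbb E_i[\delta(X_i)\pi_{ij}]$. Jensen's inequality gives
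$$\sum\|\mathbb E_iD_{ij}\|_2^2\le n\int\delta^2a\,d\mu\le n(A_\varepsilon+\varepsilon^2A).$$
Cauchy–Schwarz now yields the square-root term.

*The main term.* The events $|\lambda(X_i)|>\varepsilon$ and $|\lambda(X_j)|>\varepsilon$ together contribute at most $2nA_\varepsilon$ to $\sum\mathbb E\pi_{ij}\pi_{ji}$. Off these events, use $\pi_{ji}\le\mathbb 1[Y_i=1-b_{ji}]$. Neither $\pi_{ij}$ nor $b_{ji}$ depends on $Y_i$, so integrating over $Y_i$ leaves at most $\phi(\varepsilon)\pi_{ij}$. Finally, when $|\lambda(X_j)|\le\varepsilon$,
$$\phi(\varepsilon)=e^\varepsilon\phi(-\varepsilon)\le e^\varepsilon|Y_j-\eta(X_j)|.$$
These terms therefore sum to at most $ne^\varepsilon J$. ∎

**Proof of Thm. 3** Apply the definitions above to each $P_\theta$. The score $Y_j-\eta_\theta(X_j)$ has mean zero and sign $\tau_j$. So (2.3) and (E.3) give
$$\partial_\theta p_\theta(x)=\sum_{j=1}^m\mathbb E_\theta\big[|Y_j-\eta_\theta(X_j)|\,\pi_j(x)\big].$$
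Hence $J(\theta)=\int\partial_\theta p_\theta\,d\mu$, and consistency gives
$$\int_{\theta_1}^{\theta_2}J\,d\theta=\int(p_{\theta_2}-p_{\theta_1})\,d\mu\to\mu(-\theta_2<\lambda\le-\theta_1)=\int_{\theta_1}^{\theta_2}\rho\,d\theta.$$
The last equality uses Lebesgue's differentiation theorem.

Since $\lambda$ is bounded, the absolute score is bounded below. So $a_\theta\le C\,\partial_\theta p_\theta$ for a constant $C$, and $\int A\,d\theta\le C$. The bound $I\le2a$ and (2.2) now prove the first claim.

Next split $[\theta_1,\theta_2]$ into finitely many intervals $[u,v]$ of length at most $\varepsilon$. If $|\lambda(x)+\theta|>\varepsilon$ for some $\theta\in[u,v]$, then $f_u^*(x)=f_v^*(x)$. Therefore
$$\int_u^vA_\varepsilon\,d\theta\le C\int_{f_u^*=f_v^*}(p_v-p_u)\,d\mu\le C\big(e_m(u)+e_m(v)\big)\to0.$$
Also $\int e_m\,d\theta\to0$ by bounded convergence. Integrating Lemma 3 and applying Cauchy–Schwarz,
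$$\limsup_n\int_{\theta_1}^{\theta_2}n^{-1}\mathbb E_\theta U^2\,d\theta\le e^\varepsilon\int_{\theta_1}^{\theta_2}\rho\,d\theta+2C\varepsilon.$$
Let $\varepsilon\downarrow0$ and use (E.2). ∎

## F Proof of Thm. 4: Limit law for the histogram rule

**Estimates for a random cell** Draw $X\sim\mu$ independently of $r$ data points, where $r/m\to1$. Let $N$ be the number of these points in the cell of $X$, and $S$ the sum of their signs $\tau_i$. Let $\bar\delta$ be the average of $\delta$ over that cell. Then $N\sim\mathrm{Bin}(r,1/M)$ is independent of $X$. Given $(X,N)$, the variable $S$ is a sum of $N$ independent signs with mean $\bar\delta$. Chernoff's bound [5] gives $N=(1+o(1))K$ outside an event of probability $O(e^{-c\sqrt K})$, which is negligible in all the estimates below.

The density of $\delta(X)$ is continuous at $0$ with value $2\rho$, and $\bar\delta-\delta(X)=o(K^{-1/2})$ uniformly. Substituting $u=\sqrt K\delta(X)$ and using dominated convergence, we get, for each $c>0$,
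$$\sqrt K\,\mathbb E\big[e^{-cK\bar\delta^2}\,\mathbb 1[\pm\delta(X)>0]\big]\to\rho\sqrt{\pi/c}.\tag{F.1}$$

Fix an integer $s$, and let $s'\in\{s,s+1\}$ have the parity of $N$. Then
$$\mathbb P(S\in\{s,s+1\}\mid X,N)=2^{-N}\binom N{\frac{N+s'}2}(1+\bar\delta)^{\frac{N+s'}2}(1-\bar\delta)^{\frac{N-s'}2}\le\frac{C_s\,e^{-N\bar\delta^2/2}}{\sqrt{N+1}}.\tag{F.2}$$
When $N\sim K$ and $K\bar\delta^2\le R$, Stirling's formula shows that this probability is $(1+o(1))\sqrt{2/(\pi K)}\,e^{-K\bar\delta^2/2}$. By (F.1) and (F.2), the region $K\bar\delta^2>R$ contributes $O(e^{-R/8}/K)$. Letting $R\to\infty$ gives
$$K\,\mathbb P\big(S\in\{s,s+1\},\ \pm\delta(X)>0\big)\to2\rho.\tag{F.3}$$
For fixed $\varepsilon>0$, Hoeffding's inequality gives
$$\mathbb P\big(|\lambda(X)|>\varepsilon,\ \mathrm{sign}(\lambda(X))\,S\le3\big)=o(1/K).\tag{F.4}$$
In particular $e_m\le\mu(|\lambda|\le\varepsilon)+o(1)$, so the rule is consistent.

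**The loss stability** Take $r=m-1$. The remaining training point is pivotal for $X$ exactly when it lies in the cell of $X$ and $(S,\tau)\in\{(0,+1),(1,-1)\}$. Thus
$$a(X)=K\Big(\tfrac{1+\bar\delta}2\,\mathbb P(S=0\mid X)+\tfrac{1-\bar\delta}2\,\mathbb P(S=1\mid X)\Big).$$
When $|\lambda(X)|\le\varepsilon$, we have $|\eta-\frac12|\le\varepsilon+o(1)$ throughout the cell. So (F.3) and (F.4) give
$$A\to2\rho,\qquad A_\varepsilon\to0,\qquad J\to\rho.$$
The conditional probability of being pivotal is at most $1/M$, so $2(1-1/M)a\le I\le2a$. Now (2.2) gives $m\gamma_m\to4\rho$, and Lemma 3 gives
$$\limsup_n n^{-1}\mathbb EU^2\le\rho.\tag{F.5}$$

**The number of tied cells** From now on $k/K\to\infty$, so $n/m\to1$. Let $T_c$ indicate that the signs of all the data points in cell $c$ sum to $0$ or $1$, and let $T=\sum_cT_c$. By (F.3),
$$\mathbb ET\sim4\rho n/K^2.$$

Let $\mathcal C$ record the cell of each data point, and let $N_c$ be the cell counts. Given $\mathcal C$, the $T_c$ are independent Bernoulli variables. Their means $q_c=q_c(N_c)$ are given by (F.2) with $s=0$. Put $Q=\sum_cq_c$.

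The ratio $q_c(N+1)/q_c(N)$ equals $(1+\bar\delta)\frac{N+1}{N+2}$ for even $N$, and $1-\bar\delta$ for odd $N$. With (F.2), this gives
$$|q_c(N+1)-q_c(N)|\le q_c(N)\Big(|\bar\delta|+\frac1{N+1}\Big)\le\frac{C\,e^{-N\bar\delta^2/4}}{N+1}.$$
The Efron–Stein inequality [5, 10] bounds $\mathrm{Var}\,Q$ by $n$ times the mean squared change in $Q$ when one point is deleted. By (F.1),
$$\mathrm{Var}\,Q=O(nK^{-5/2}),\qquad\mathrm{Var}\,T\le\mathbb ET+\mathrm{Var}\,Q=(4\rho+o(1))\,n/K^2.\tag{F.6}$$

**The covariance of $U$ and $T$** Let $T_{-i}$ be the count computed without $Z_i$, and let $H_i=T-T_{-i}$. Since $\mathbb E_i\xi_i=0$,
$$\mathbb E[\xi_iT]=\mathbb E[W_iH_i]-\mathbb E[(\mathbb E_iW_i)H_i].$$
Let $S$ be the sum of the signs of the other points in the cell of $X_i$. Then $|H_i|\le\mathbb 1[|S|\le2]$, so $\mathbb E|H_i|=O(1/K)$.

The variable $\mathbb E_iW_i$ is an excess risk. It lies between $0$ and $\varepsilon+\mu(\hat f_{(i)}\ne f^*,|\lambda|>\varepsilon)$, and the last term has mean $o(1/K)$ by (F.4). Since $\varepsilon$ is arbitrary, $\mathbb E[(\mathbb E_iW_i)H_i]=o(1/K)$.

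Next, $W_i$ equals $\tilde W_i=-\tau_i(\mathbb 1[S\ge1]-f^*(X_i))$ unless another point of its fold lies in the same cell. Take a union bound over that point. The probability that this happens while $H_i\ne0$ is at most
$$\frac n{kM}\,\mathbb P(|S'|\le3)=O(1/k)=o(1/K),$$
where $S'$ is the cell sum over the remaining $n-2$ points.

Finally, $H_i$ is nonzero in exactly four cases:

| $(S,\tau_i)$ | $(-1,+1)$ | $(0,-1)$ | $(1,+1)$ | $(2,-1)$ |
|---|---|---|---|---|
| $H_i$ | $1$ | $-1$ | $-1$ | $1$ |
| $\tilde W_iH_i$ | $f^*(X_i)$ | $f^*(X_i)$ | $1-f^*(X_i)$ | $1-f^*(X_i)$ |

Given $X_i$, the sign $\tau_i$ is independent of $S$. By (F.4) we may restrict to $|\lambda(X_i)|\le\varepsilon$, where each sign has probability within $\varepsilon$ of $\frac12$. So (F.3) gives $K\,\mathbb E[\tilde W_iH_i]\to\frac12(2\rho+2\rho)$. Summing over $i$,
$$\mathbb E[UT]\sim2\rho n/K.\tag{F.7}$$

**Identifying the remainder** Put $\tilde T=\frac K2(T-\mathbb ET)$. Since $\mathbb EU=0$, the estimates (F.5)–(F.7) give
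$$\limsup_n n^{-1}\mathbb E(U-\tilde T)^2\le\rho-2\rho+\rho=0.$$
Together with (F.7), this shows $n^{-1}\mathbb EU^2\to\rho$. The variance limit follows from (E.2).

**The limit law** Let $w_n=K/(2\sqrt n)$ and $G=n^{-1/2}\sum_i(h^*(Z_i)-L^*)$. By (F.6), $w_n(Q-\mathbb ET)\to0$ in probability. Thus (E.1) becomes
$$\sqrt n(\hat R_n-R_n)=G+w_n(T-Q)+o_p(1).$$
Split $G=\sum_cG_c$ by cells. Given $\mathcal C$, the pairs $(G_c,T_c)$ are independent, and $\mathrm{Var}(G_c\mid\mathcal C)\le N_c/n$. Use Cauchy–Schwarz for the covariance, and $|e^z-1-z|\le|z|^2/2$ for $\mathrm{Re}\,z\le0$. This gives
$$\Big|\mathbb E\big[e^{\mathrm it(G_c+w_nT_c)}\mid\mathcal C\big]-\mathbb E\big[e^{\mathrm itG_c}\mid\mathcal C\big]\,e^{q_c(e^{\mathrm itw_n}-1)}\Big|\le t^2w_n\sqrt{N_cq_c/n}+t^2w_n^2q_c^2.$$
By (F.1) and (F.2), the sums over $c$ of the two terms on the right have means $O(K^{-1/4})$ and $O(K^{-1/2})$. All factors have modulus at most one, so we may multiply over cells. With $\chi_n=e^{\mathrm itw_n}-1-\mathrm itw_n$, we obtain
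$$\mathbb E\big[e^{\mathrm it(G+w_n(T-Q))}\mid\mathcal C\big]=\mathbb E\big[e^{\mathrm itG}\mid\mathcal C\big]\,e^{Q\chi_n}+o_p(1).$$
Since $\mathrm{Re}\,\chi_n\le0$ and $|\chi_n|\le2|t|w_n$, we may replace $Q$ by $\mathbb ET\sim\rho/w_n^2$. Take expectations and apply the ordinary CLT to $G$. The characteristic function of $\sqrt n(\hat R_n-R_n)$ is then
$$\exp\Big(-\frac{\sigma^2t^2}2+\frac\rho{w_n^2}\big(e^{\mathrm itw_n}-1-\mathrm itw_n\big)\Big)+o(1).$$
The three cases follow by letting $w_n\to w$. ∎

## G Proof of Cor. 1: Consistency suffices only for bounded $k$

Both choices of $\hat\sigma_n$ are seminorms of the vector $(\ell_i)$ of held-out losses, and both are bounded by $(2\sum_i\ell_i^2/n)^{1/2}$. Replacing $\ell_i$ by $h^*(Z_i)$ therefore changes $\hat\sigma_n$ by at most $(2\sum_iW_i^2/n)^{1/2}$, whose mean square is $2e_m$. For the i.i.d. losses $h^*(Z_i)$, both estimators converge to $\sigma$ in probability. This is the case of a constant algorithm in [2, Thms. 4 and 5]. So $\hat\sigma_n\to\sigma$ in probability for every consistent classifier and every $k$.

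For (a), the $\xi_i$ within a fold are uncorrelated. Cauchy–Schwarz across folds gives $n^{-1}\mathbb EU^2\le ke_m\to0$. The claim follows from (E.1) and Slutsky's theorem.

For (b), choose cubic cells with $K_m\to\infty$ so slowly that (3.1) holds, $K_m=o(\sqrt m)$, and $K_m=o(\inf_{n\ge m}k_n)$. Thm. 4 applies with $w=0$, and Slutsky's theorem gives (4.1). ∎
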